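\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\supp}{\operatorname{supp}}

\title{The Computational Cost of Sparse Convex Learning\\ with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private sparse learning algorithms that avoid a polynomial dependence on the dimension $p$ either take exponential time or rely on smoothness or other special structure of the loss. We show that this is unavoidable. We consider the average of $N$ convex Lipschitz losses on the $\ell_1$ ball, when some minimizer is $s$-sparse and the output may be dense. Up to factors polynomial in $s$ and in logarithms, the best excess risk of an $(\epsilon,\delta)$-differentially private algorithm with $Q$ gradient queries is $\sqrt{pQ^{-1/s}}/(N\epsilon)$, over the whole range from polynomial $Q$ to exhaustive search. We also determine the trade-off under smoothness and quadratic growth, where efficient algorithms must pay the cube root of the condition number. The barrier persists when the algorithm can read the code of the losses: replacing $\sqrt p$ by $\mathrm{poly}(s)\,p^{1/2-\kappa}$ in polynomial time would put $\mathsf{NP}$ in $\mathsf{BPP}$. Under the randomized exponential time hypothesis, this gives a convex learning problem for which polylogarithmically many samples suffice for a private learner, and also for an efficient learner, while a learner that is both needs $p^{1/2-\kappa}$ samples.
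\end{abstract}

\section{Introduction}

Statistical models are routinely fitted to medical, financial and behavioral records, and differential privacy (DP) \cite{DR14} is the accepted way to limit what a fitted model reveals about one person. Many such data sets have more features than individuals, and only a few of the features matter. In this regime one wants the cost of privacy to depend on the sparsity level $s$, and only logarithmically on the dimension $p$.

Guarantees of this kind are available for smooth losses with well-conditioned designs \cite{CWZ21,CYZZ26}. Robust and structured objectives, however, are often non-smooth. Liu, Mao, Zhang and Zhang \cite{LMZZ24} studied sparse least absolute deviation (LAD) regression, where neither the loss nor the penalty is smooth, and gave a fast algorithm with a privacy cost of order $\sqrt p/(N\epsilon)$. They attributed the factor $\sqrt p$ to soft thresholding, noted that the methods which avoid it need extra conditions on the loss, and left its removal open.

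For general convex objectives it has been unclear why such a factor should be needed. There is no statistical obstacle, since a private search over all supports removes it \cite{KST12}. There is also no evident computational obstacle, since the problem is convex and the output is not required to be sparse. This leads to the following question: \emph{How much computation does a private algorithm need in order to benefit from the sparsity of the solution of a convex problem?}

We answer this question with matching upper and lower bounds. The contributions are as follows.
\begin{itemize}
\item We determine the trade-off between computation and the cost of privacy (Theorem \ref{thm:tradeoff}). With $Q$ gradient queries, the optimal excess risk is that of a dense problem of dimension $pQ^{-1/s}$. Halving this effective dimension multiplies the number of queries by $2^s$. Thus an algorithm with at most $2^{s/2}$ queries pays $\sqrt p/(N\epsilon)$, up to logarithms, as if the solution were dense. No complexity assumption is used.

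\item We determine what smoothness and growth conditions contribute (Table \ref{tab}). For smooth losses, the private Frank--Wolfe rate $(N\epsilon)^{-2/3}$ remains optimal among efficient algorithms when the solution is sparse, although exhaustive search attains $(N\epsilon)^{-1}$. Under quadratic growth, efficient algorithms lose the smaller of $\sqrt p$ and the cube root of the condition number.

\item We prove nearly the same lower bounds for all polynomial-time algorithms, assuming only $\mathsf{NP}\not\subseteq\mathsf{BPP}$ (Theorem \ref{thm:np}). The key step is a convex penalty that hides a satisfying assignment of a formula in a sparse zero, and that can be evaluated efficiently without knowing the assignment. Under the randomized exponential time hypothesis, the resulting gap in sample complexity is polylogarithmic versus polynomial (Corollary \ref{cor}).
\end{itemize}
The basic hard instances are noiseless LAD regressions with a public convex penalty. Our lower bounds do not cover LAD with the plain $\ell_1$ penalty; see Remark \ref{rem:lad}.

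Section \ref{sec:related} reviews earlier work. Section \ref{sec:alg} formulates the problem and describes the algorithm. Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} concludes. All proofs are in the appendices.

\textbf{Notation:} We write $\Bc=\{\beta\in\Rb^p:\|\beta\|_1\le1\}$, $(x)_+=\max\{x,0\}$, $\Lambda=\log(Np/\delta)$ and $\ell_N=\lceil1+\log N\rceil$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\section{Preliminaries and Related Works}\label{sec:related}

\subsection{Differentially Private Sparse Learning}

\begin{defn}[$(\epsilon,\delta)$-Differential Privacy]
A mechanism $\Mc$ is $(\epsilon,\delta)$-DP if $\Pb[\Mc(\D)\in E]\le e^\epsilon\,\Pb[\Mc(\D')\in E]+\delta$ for every event $E$ and all data sets $\D,\D'$ of size $N$ that differ in one record.
\end{defn}

We use the following standard facts, for $\epsilon\le1$ and $\delta\le1/2$ \cite{DR14,BS16}. Laplace noise of scale $\Delta/\epsilon$ makes a statistic of $\ell_1$-sensitivity $\Delta$ $(\epsilon,0)$-DP. The exponential mechanism selects among $M$ scores of sensitivity $\Delta$ with expected loss at most $2\Delta(1+\log M)/\epsilon$. A sequence of $T$ adaptive steps is $(\epsilon,\delta)$-DP if each is $(c\epsilon/\sqrt{T\log(1/\delta)},0)$-DP, or if each adds Gaussian noise of standard deviation $C\Delta\sqrt{T\log(1/\delta)}/\epsilon$ to a statistic of $\ell_2$-sensitivity $\Delta$. Finally, an $(\epsilon,\delta)$-DP mechanism is $(1,eB\delta)$-DP for changes of $B\le1/\epsilon$ records.

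Kifer, Smith and Thakurta \cite{KST12} gave an exponential-time private support search and an efficient alternative under stronger conditions on the design. Later efficient methods for sparse regression and support recovery also rely on such conditions \cite{CWZ21,CYZZ26,GC26}. Without a sparsity assumption, the privacy cost on the $\ell_1$ ball is known up to logarithms. It is $(N\epsilon)^{-2/3}$ for smooth losses in high dimension \cite{TTZ15,AFKT21} and $\sqrt p/(N\epsilon)$ for non-smooth losses \cite{AFKT21}. Those lower bounds are information-theoretic, so they cannot hold when the minimizer is very sparse. For sparse covariance estimation, Kumar et al.\ \cite{KPST26} found a polynomial dependence on the dimension that is again information-theoretic.

\subsection{Computational Lower Bounds}

Without privacy, it is hard to find sparse solutions \cite{FKT15}, and efficient sparse estimators must depend on the restricted eigenvalue constant \cite{ZWJ14}. Both results require a sparse output. In our problem the output may be dense, and the non-private task is easy. With privacy, hardness is known for synthetic data \cite{UV11} and for learning encrypted thresholds \cite{BZ16}, under cryptographic assumptions. The closest work on sparsity is by Georgiev and Hopkins \cite{GH22}. Under a variant of the planted clique conjecture, they obtain a gap of $s$ versus $s^2$ for sparse mean estimators with exponentially small failure probability. Our bounds concern expected error and allow inverse-polynomial $\delta$. We know of no earlier superpolynomial lower bound on the queries or time needed to attain the optimal private rate for a class of convex problems.

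The proofs use several known ideas. Hiding a random set from an oracle is classical; see, for example, \cite{SF11}. The fingerprinting argument with a beta prior is due to Steinke and Ullman \cite{SU17}, following \cite{BUV14}. The codes are those of Parvaresh and Vardy \cite{PV05}, as analyzed by Guruswami, Umans and Vadhan \cite{GUV09}. Umans \cite{Uma99} used dispersers in a related way to create large gaps in minimization problems. The first stage of our algorithm adapts localization \cite{FKT20,ALD21} to sparse solutions.

\begin{table}[ht]
\centering\small
\caption{Optimal excess risk for an $s$-sparse minimizer, up to factors polynomial in $s$ and $\Lambda$, in the ranges where the displayed term is the active one in Theorem \ref{thm:tradeoff}. The upper bounds in the first two rows of the last column are from \cite{AFKT21,TTZ15}. All four lower bounds in that column are new.}
\label{tab}
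\begin{tabular}{l|cc}
\hline\hline
Objective & Unlimited computation & Polynomially many queries\\
\hline
Non-smooth & $1/(N\epsilon)$ & $\sqrt p/(N\epsilon)$\\
$H$-smooth & $1/(N\epsilon)$ & $H^{1/3}/(N\epsilon)^{2/3}$\\
Non-smooth, growth $\mu$ & $1/(\mu N^2\epsilon^2)$ & $\sqrt p/(\mu N^2\epsilon^2)$\\
$H$-smooth, growth $\mu$ & $1/(\mu N^2\epsilon^2)$ & $(H/\mu)^{1/3}/(\mu N^2\epsilon^2)$\\
\hline\hline
\end{tabular}
\end{table}

\section{Problem and Algorithm}\label{sec:alg}

\subsection{Problem Formulation}

We identify each record with its loss. A data set is $\D=(f_1,\dots,f_N)$, where each $f_i:\Rb^p\to\Rb$ is convex and its subgradients at points of $\Bc$ have $\ell_\infty$-norm at most one. A penalty is represented by adding it to every record. The objective is $F=N^{-1}\sum_if_i$. A mechanism outputs $\widehat\beta\in\Bc$, and its \emph{risk} is $\Eb F(\widehat\beta)-\min_{\Bc}F$.

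Privacy is required on all data sets. Accuracy is required on the class $\Fc(s,\mu,H)$ of data sets for which there is $\beta^*\in\Bc$ with at most $s$ non-zero entries such that, for all $\beta,\beta'\in\Bc$,
\begin{equation}\label{eq:class}
F(\beta)-F(\beta^*)\ge\frac\mu2\|\beta-\beta^*\|_1^2,\qquad
\|\nabla F(\beta)-\nabla F(\beta')\|_\infty\le H\|\beta-\beta'\|_1 .
\end{equation}
For $\mu=0$ the first condition says only that some minimizer is sparse. For $H=\infty$ the second condition is dropped.

A \emph{query} names a record and a point, and returns the value and a subgradient. We write $\Rc_Q$ for the infimum of the worst-case risk on $\Fc(s,\mu,H)$ over all $(\epsilon,\delta)$-DP mechanisms that make at most $Q$ queries. The answer involves a radius and two effective dimensions:
\begin{equation}\label{eq:params}
r=\min\Big\{1,\frac1{\mu N\epsilon}\Big\},\qquad d_Q=\max\{1,\,pQ^{-1/s}\},\qquad d_H=(HrN\epsilon)^{2/3}.
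\end{equation}

\subsection{Proposed Algorithm}

Let $\psi(\beta)=\frac12\|\beta\|_{1+1/\log p}^2$. This function is at most $\frac12\|\beta\|_1^2$, and it is strongly convex in the $\ell_1$-norm with modulus $1/(e^2\log p)$.

The first stage finds a sparse center $\bar\beta$ near $\beta^*$. It is used only when $\mu N\epsilon>1$. Put $V=\lceil\log_2N\rceil$ and $\Gamma=128e^2\log p/(\mu N)$. Each of $V$ rounds computes a point within $\ell_1$-distance $\Gamma$ of
\begin{equation}\label{eq:prox}
\widetilde\beta=\arg\min_{\beta\in\Bc}\ F(\beta)+\frac{\mu}{64}\psi(\beta-\bar\beta),
\end{equation}
and adds Laplace noise of scale $9V\Gamma/\epsilon$ to every coordinate. The new center keeps the $s$ entries of largest magnitude, and is rescaled to unit $\ell_1$-norm if it lies outside $\Bc$. The later stages work in $\Kc=\{\beta\in\Bc:\|\beta-\bar\beta\|_1\le R\}$. We write $\Kc_U$ for the points of $\Kc$ supported in $U$.

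The second stage splits the coordinates into $G$ groups of size at most $\lceil p/G\rceil$, where $s\le G\le p$. A working set $U$ is the union of $\supp\bar\beta$ and $s$ groups. Its score is $\min_{\Kc_U}F-F(\bar\beta)$, computed to accuracy $R/N$. One working set is selected privately, and the third stage optimizes over it.

When $d_H\le p$, these two stages can be replaced by $T=\lceil d_H\rceil$ Frank--Wolfe steps, as in \cite{TTZ15}. Step $t=0,\dots,T-1$ selects $j\notin\supp\bar\beta$ by the exponential mechanism with score $|\nabla_jF|$. It then releases the gradient entries in $U=\supp\bar\beta\cup\{j\}$ with Laplace noise, minimizes the resulting linear function over $\Kc_U$, and moves toward the minimizer with step size $2/(t+2)$. Each selection and each released entry has privacy budget $c\epsilon/\sqrt{sT\Lambda}$.

\begin{algorithm}[ht]
\caption{Private sparse convex optimization with a query budget}\label{alg}
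\begin{algorithmic}[1]
\REQUIRE Records $f_1,\dots,f_N$ and parameters $s,\mu,H,\epsilon,\delta,G$.
\STATE Set $\bar\beta=0$ and $R=1$.
\STATE If $\mu N\epsilon>1$, update $\bar\beta$ by the $V$ rounds of the first stage and set $R=Cs\Lambda^3r$.
\STATE \textit{Search version.} Select a working set $U$ of low score by the exponential mechanism with budget $\epsilon/3$. Run $T=N^2$ steps of mirror descent on $\Kc_U$ with mirror map $\psi(\cdot-\bar\beta)$, adding Gaussian noise of standard deviation $\sigma=C\sqrt{|U|T\Lambda}/(N\epsilon)$ to each subgradient entry in $U$. Return the average iterate.
\STATE \textit{Smooth version.} In place of line 3, run the Frank--Wolfe steps from $\bar\beta$ and return the last iterate.
\end{algorithmic}
\end{algorithm}

\section{Main Theoretical Results}\label{sec:theory}

The following conditions on the parameters are in force throughout.

\begin{assum}\label{as:problem}
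We have $2\le s\le p/2$, $0\le\mu\le1/128$ and $\max\{1,8\mu s\}\le H\le\infty$.
\end{assum}

\begin{assum}\label{as:privacy}
We have $2/N\le\epsilon\le1$ and $0<\delta\le10^{-4}/(sN\ell_N)$.
\end{assum}

The case $\mu=0$, $H=\infty$ of general non-smooth losses is included. The condition on $\delta$ is a little stronger than the usual requirement $\delta\ll1/N$.

\subsection{Privacy Guarantee and Accuracy}

\begin{thm}\label{thm:privacy}
Both versions of Algorithm \ref{alg} are $(\epsilon,\delta)$-DP.
\end{thm}

\begin{thm}\label{thm:upper}
The search version makes at most $\binom Gs(Np)^C$ queries, and its risk on $\Fc(s,\mu,H)$ is at most
\[
CR\min\Big\{1,\ \Lambda^{3/2}\,\frac{\sqrt{sp/G}+s}{N\epsilon}\Big\}.
\]
If $d_H\le p$, the smooth version makes at most $(Np)^C$ queries and has risk at most $Cs^2\Lambda^6\,r\sqrt{d_H}/(N\epsilon)$.
\end{thm}

Taking $G=p$ removes every polynomial dependence on $p$, at the price of about $\binom ps$ queries.

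\subsection{The Trade-off Between Queries and Accuracy}

The next theorem shows that no mechanism can make substantially better use of its queries.

\begin{thm}\label{thm:lower}
Let $Q\ge1$, let $1\le k\le s/2$ be an integer, and put $d=\min\{pQ^{-1/(s-k)},d_H\}$. Then
\[
\Rc_Q\ \ge\ c\,r\,\frac ks\,\min\Big\{1,\ \frac ks\cdot\frac{\sqrt d}{N\epsilon\,\ell_N}\Big\}.
\]
Moreover, $\Rc_\infty\ge cr/(N\epsilon)$.
\end{thm}

For example, take $\mu=0$, $H=\infty$, $k=\lfloor s/2\rfloor$ and $Q\le2^{s/2}$. The bound is $c\min\{1,\sqrt p/(N\epsilon\ell_N)\}$, with no loss in $s$. Taking $k=1$ instead gives the sharp exponent of $Q$.

\begin{thm}\label{thm:tradeoff}
There is an absolute constant $C_0$ such that, if $s\ge\log(Np)$ and $(Np)^{C_0}\le Q\le\infty$, then
\[
\frac{c}{s^2\Lambda}\,\Phi\ \le\ \Rc_Q\ \le\ Cs^2\Lambda^6\,\Phi,
\qquad\text{where}\quad
\Phi=r\min\Big\{1,\ \frac{\sqrt{\min\{d_Q,d_H\}}}{N\epsilon}\Big\}.
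\]
\end{thm}

\begin{rem}
If $\mu N\epsilon\ge1$, then $\sqrt{d_H}=(H/\mu)^{1/3}$. In this case the sparse minimizer is unique, and a non-private algorithm finds it with polynomially many queries. The gaps in the last two rows of Table \ref{tab} therefore arise only when privacy and efficiency are required together.
\end{rem}

\begin{rem}
The proof of Theorem \ref{thm:lower} shows that two data sets agree on a neighborhood of every point that the algorithm sees. It therefore also covers oracles that return higher derivatives or exact proximal steps, the analogues of soft thresholding for a general penalty.
\end{rem}

\subsection{Hardness for All Polynomial-Time Algorithms}

A query bound leaves open whether an algorithm could do better by reading the formulas for the losses. We now give each record to the mechanism as a program. The program returns the value and a subgradient at any rational point, in time bounded by a fixed, sufficiently large polynomial in $p$, its own length and the length of the point. The mechanism must run in time polynomial in $p$ and the length of its input. The randomized exponential time hypothesis (rETH) states that 3-SAT on $\nu$ variables has no bounded-error algorithm with running time $2^{o(\nu)}$.

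\begin{thm}\label{thm:np}
Fix $\kappa\in(0,1/2)$, and put $K=\lceil4/\kappa\rceil$. Suppose that either
\begin{enumerate}
\item[(a)] $\mathsf{NP}\not\subseteq\mathsf{BPP}$ and $s=\lceil p^\kappa\rceil$, or
\item[(b)] rETH holds and $s=\lceil(\log p)^{2K+1}\rceil$.
\end{enumerate}
Let $N\le p^{O(1)}$ and $\epsilon,\delta,\mu,H$ be rational-valued functions of $p$ computable in time $p^{O(1)}$, with $H=\infty$ allowed. Then, for infinitely many $p$, any given polynomial-time $(\epsilon,\delta)$-DP mechanism has worst-case risk on $\Fc(s,\mu,H)$ at least
\[
c\,r\min\Big\{1,\ \frac{\sqrt{\min\{p^{1-\kappa},d_H\}}}{s\,N\epsilon\,\ell_N}\Big\}.
\]
\end{thm}

Since $\kappa$ is arbitrary, part (a) rules out a polynomial-time guarantee of the form $\mathrm{poly}(s,\Lambda)\,p^{\gamma}/(N\epsilon)$ for every $\gamma<1/2$. The bounds also transfer to independent samples.

\begin{cor}\label{cor}
Let $\epsilon=1$ and $\delta=1/p$, and let $s$ be as in Theorem \ref{thm:np}(b). Suppose that the records are i.i.d.\ and that the population loss has an $s$-sparse minimizer on $\Bc$. Consider the task of attaining expected excess population loss at most a small absolute constant, for all such distributions and all large $p$.
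\begin{enumerate}
\item[(i)] A non-private polynomial-time algorithm solves it with $O(\log p)$ samples.
\item[(ii)] A private algorithm solves it with $O(s\log p)$ samples.
\item[(iii)] With $\lfloor p^{1/2-\kappa}\rfloor$ samples, no private algorithm solves it using $2^{s/2}$ queries. Under rETH, none solves it in polynomial time.
\end{enumerate}
\end{cor}

\begin{rem}\label{rem:lad}
For $\mu=0$, the objectives that produce the dimension factor equal, on $\Bc$,
\[
\frac1{4N}\sum_{i=1}^N|y_i-x_i^\top\beta|+\text{penalty}(\beta),\qquad \|x_i\|_\infty\le1,\quad y_i=x_i^\top\beta^*.
\]
Only the pairs $(x_i,y_i)$ need protection. The freedom to choose the convex penalty is essential. Without it, the generalized linear structure of LAD allows an efficient rate of order $(N\epsilon)^{-1/2}$ on $\Bc$, up to logarithms \cite{BGM21}. Also, \cite{LMZZ24} bounds the parameter error for $\ell_2$-bounded covariates, so our results do not show that its particular bound is optimal.
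\end{rem}

\section{Conclusion}\label{sec:conclusion}

We determined how the cost of privacy in sparse convex learning depends on computation, smoothness and growth, up to factors polynomial in the sparsity and in logarithms. For general non-smooth losses, an efficient algorithm pays $\sqrt p$, and searching over working sets is an essentially optimal way to reduce that factor. Removing any fixed power of $p$ in polynomial time would put $\mathsf{NP}$ in $\mathsf{BPP}$. The exact dependence on $s$ remains open. So does the question of whether unpenalized LAD on $\Bc$, with an arbitrary design, admits the rate $\mathrm{poly}(s,\log p)/(N\epsilon)$ in polynomial time.

\appendix

\section{Proofs of Theorems \ref{thm:privacy} and \ref{thm:upper}}

\begin{proof}[Proof of Theorem \ref{thm:privacy}]
Changing one record changes $F$ by a function that is $(2/N)$-Lipschitz on $\Bc$ in the $\ell_1$-norm. The objective in \eqref{eq:prox} is strongly convex with modulus $\mu/(64e^2\log p)$, so $\widetilde\beta$ has $\ell_1$-sensitivity at most $\Gamma$. The computed point has sensitivity at most $3\Gamma$. Each round is thus $(\epsilon/(3V),0)$-DP.

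Given $\bar\beta$, the computed scores have sensitivity at most $4R/N$, so the selection can be made $(\epsilon/3,0)$-DP. The average subgradient restricted to $U$ has $\ell_2$-sensitivity at most $2\sqrt{|U|}/N$, so mirror descent is $(\epsilon/3,\delta)$-DP. The smooth version makes at most $(s+2)T$ selections and scalar releases, each of sensitivity $2/N$. Together they are $(\epsilon/3,\delta)$-DP. Composition completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Each score and each problem \eqref{eq:prox} is a convex program solved to inverse-polynomial accuracy. This gives the query bounds.

\emph{First stage.} If it is skipped, then $\Kc=\Bc$. Otherwise, comparing $\widetilde\beta$ with $\beta^*$ in \eqref{eq:prox} gives
\[
\frac\mu2\|\widetilde\beta-\beta^*\|_1^2\le F(\widetilde\beta)-F(\beta^*)\le\frac\mu{128}\|\bar\beta-\beta^*\|_1^2 .
\]
Let $w$ be the noisy point, let $w'$ keep its $s$ largest entries, and put $I=\supp w'\cup\supp\beta^*$. Since $w'$ is a best $s$-sparse approximation of $w_I$, we have $\|w'-\beta^*\|_1\le2\|(w-\beta^*)_I\|_1$. Rescaling moves $w'$ by $(\|w'\|_1-1)_+\le\|w'-\beta^*\|_1$. With probability at least $1-N^{-2}$, all $pV$ noise variables are at most $C\Gamma\Lambda^2/\epsilon$ in magnitude. On this event,
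\[
\|\bar\beta_{\rm new}-\beta^*\|_1\le\tfrac12\|\bar\beta-\beta^*\|_1+Cs\Lambda^3r .
\]
As $2^{-V}\le1/N\le r$, we end with $\beta^*\in\Kc$. The failure event adds at most $2N^{-2}\le2R/(N\epsilon)$ to the risk. Assume from now on that $\beta^*\in\Kc$. Then every point of $\Kc$ has excess loss at most $2R$.

\emph{Search version.} Some working set contains $\supp\beta^*$, and there are at most $p^s$ working sets. The selection therefore loses at most $CRs\Lambda/(N\epsilon)$ in expectation. Stochastic mirror descent has expected error at most $CDM/\sqrt{\gamma T}$ when the mirror map is $\gamma$-strongly convex with range at most $D^2$, and the unbiased subgradients satisfy $\Eb\|g\|_\infty^2\le M^2$ \cite[Theorem 6.1]{Bub15}. Here $D\le R$ and $M^2\le C(1+\sigma^2\log p)$, so the error is at most $CR\Lambda^{3/2}\sqrt{|U|}/(N\epsilon)$. Finally, $|U|\le2s+sp/G$.

\emph{Smooth version.} Let $g$ be the current gradient and let $v$ minimize $g^\top v$ over $\Kc$. The mass of $v$ outside $\supp\bar\beta$ is at most $R$. Moving all of it to the selected coordinate $j$, with sign opposite to $g_j$, gives a point of $\Kc_U$. This raises $g^\top v$ by at most $R(\max_{j'\notin\supp\bar\beta}|g_{j'}|-|g_j|)$. The Laplace noise costs at most $2R$ times its largest magnitude. Each linear problem is thus solved with expected error at most $\zeta=CR\Lambda^{3/2}\sqrt{sT}/(N\epsilon)$. With $\gamma_t=2/(t+2)$, smoothness shows that the expected excess losses $e_t$ satisfy
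\[
e_{t+1}\le(1-\gamma_t)e_t+\gamma_t\zeta+2\gamma_t^2HR^2 .
\]
By induction, $e_T\le\zeta+8HR^2/(T+2)$. Now use $R\le Cs\Lambda^3r$, $Hr=d_H^{3/2}/(N\epsilon)$ and $1\le d_H\le T\le2d_H$.
\end{proof}

\section{The Hard Data Sets}\label{app:hard}

We build a penalty that forces every good solution to spread part of its mass over many coordinates. Privacy prevents a mechanism from choosing the signs of that many coordinates well. We then alter the penalty so that it exempts one hidden sparse support.

Fix an integer $1\le k\le s/2$, a finite number $0<d\le d_H$ and a number $a\in(0,1/20]$. Put
\begin{gather*}
\eta=\frac k{s-1},\qquad \rho=\frac r{64},\qquad m=\Big\lfloor\frac d{320}\Big\rfloor,\qquad \tau=\frac{2\rho}m,\qquad B=\Big\lfloor\frac1\epsilon\Big\rfloor,\\
n=\Big\lfloor\min\Big\{\frac{N\epsilon}2,\frac{a\eta\sqrt m}{160}\Big\}\Big\rfloor,\qquad \alpha=\frac{nB}N,\qquad
\mathcal E=\eta r\min\Big\{1,\frac{a\eta\sqrt d}{N\epsilon}\Big\}.
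\end{gather*}
We assume $\delta\le a\eta/(220N)$, which follows from Assumption \ref{as:privacy} in both applications. Note that $1/(2\epsilon)\le B\le1/\epsilon$ and $(n+1)B\le N$. The definitions give
\begin{equation}\label{eq:cases}
n=0\ \Longrightarrow\ \mathcal E\le\frac{Cr}{N\epsilon},\qquad\qquad
n\ge1\ \Longrightarrow\ \alpha\eta\rho\ge c\,\mathcal E\ \text{ and }\ \tau\le\frac{\eta\rho}2 .
\end{equation}
When $n=0$, all terms multiplied by $\alpha$ below are omitted.

\subsection{The Penalties}

Write $\beta=(\beta_0,b)$ with $b\in\Rb^{p-1}$, and put $\xi=\beta_0-1+\rho$. For $u\in\Rb^{p-1}$ and a set $S$ of $s-1$ of its coordinates, define
\begin{align*}
P_0(u)&=\max\Big\{0,\ 2(\|u\|_1-\rho),\ \sum_j(|u_j|-\tau)_+-(1-\eta)\rho\Big\},\\
P_S(u)&=\max\Big\{0,\ 2(\|u\|_1-\rho),\ \max_{I\subseteq S,\,|I|=k}\ \sum_{j\notin I}(|u_j|-\tau)_+-(1-\eta)\rho\Big\}.
\end{align*}
Both are convex and $2$-Lipschitz in the $\ell_1$-norm. For $\bullet\in\{0,S\}$, let
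\[
\widetilde P_\bullet(b)=\min_u\ P_\bullet(u)+\frac{\|b-u\|_2^2}{2\tau}
\]
be the Moreau envelope. It is convex and non-negative. Its gradient is $(1/\tau)$-Lipschitz in the $\ell_2$-norm and has $\ell_\infty$-norm at most $2$.

Let $u(b)$ be the minimizer that defines $\widetilde P_0(b)$. Put $J(b)=\{j:|u_j(b)|\ge\tau\}$ if $\|u(b)\|_1\le2\rho$, and $J(b)=\emptyset$ otherwise. This set does not depend on $S$, and $|J(b)|\le m$. We say that $b$ \emph{exposes} $S$ if $|S\cap J(b)|\ge s-k$.

\begin{lem}\label{lem:hide}
If $b$ does not expose $S$, then $\widetilde P_S=\widetilde P_0$ on a neighborhood of $b$.
\end{lem}

\begin{proof}
We first show that $P_S=P_0$ near $u(b)$. If $\|u(b)\|_1>2\rho$, the second term attains both maxima near $u(b)$. Otherwise, at least $k$ indices $j\in S$ have $|u_j(b)|<\tau$. Their summands vanish near $u(b)$, and we may take them as $I$.

The map $u(\cdot)$ is continuous. So for $b'$ near $b$, the point $u(b')$ is a local minimizer of the convex problem that defines $\widetilde P_S(b')$, with value $\widetilde P_0(b')$. It is therefore a global minimizer.
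\end{proof}

\subsection{The Records}

For $j=1,\dots,p-1$, draw $\theta_j$ independently with $(1+\theta_j)/2\sim\mathrm{Beta}(a,a)$. Given $\theta$, let $Z$ have rows $z_1,\dots,z_n\in\{\pm1\}^{p-1}$ with independent entries and mean $\theta$. Let $\bar z$ be the average row, and let $A$ be the set of columns in which all rows agree. If the first $l$ entries of a column agree, the next differs with probability $a/(2a+l)$. Hence
\begin{equation}\label{eq:unanimous}
\Pb[j\notin A]\le a\ell_N .
\end{equation}

Let $h_\tau$ be the Huber function, equal to $x^2/(2\tau)$ for $|x|\le\tau$ and to $|x|-\tau/2$ otherwise. Reserve $n+1$ disjoint blocks of $B$ records. For $\bullet\in\{0,S\}$, the data set $\D_\bullet$ consists of
\[
f_i(\beta)=\tfrac14\Big(g_i(\beta)+\alpha h_\tau(\xi)+\alpha\widetilde P_\bullet(b)+\xi^2/4\Big),
\]
where $g_i(\beta)=1-\beta_0-z_l^\top b$ in block $l\le n$ and $g_i=0$ elsewhere. On $\Bc$, this $g_i$ is the absolute residual of the observation $x_i=(1,z_l)$, $y_i=1$. The objective is $\frac14(\alpha L_\bullet+\xi^2/4)$, where
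\[
L_\bullet(\beta)=(1-\beta_0-\bar z^\top b)+h_\tau(\xi)+\widetilde P_\bullet(b).
\]
Each of these three terms is non-negative on $\Bc$.

If $S\subseteq A$, define $\beta^*$ by $\beta^*_0=1-\rho$, $\beta_j^*=\rho\bar z_j/(s-1)$ for $j\in S$, and $\beta_j^*=0$ otherwise. For $n=0$, arbitrary signs replace the $\bar z_j$. Put $S_0=S\cup\{0\}$ and
\[
W(\beta)=\sum_{j\in S_0}h_{2\rho/s}(\beta_j-\beta_j^*).
\]
The data set $\D_S^+$ is obtained from $\D_S$ by setting $g_i=(32\mu\rho N/B)\,W$ in block $n+1$. The coefficient is at most $\mu rN\epsilon\le1$, and $|\xi|\le2$ on $\Bc$. All records therefore have gradients of $\ell_\infty$-norm at most one on $\Bc$.

An $(\epsilon,\delta)$-DP mechanism is $(1,\delta')$-DP for changes of one block, where $\delta'=eB\delta\le0.001$.

\begin{lem}\label{lem:class}
If $S\subseteq A$, then $\D_S^+\in\Fc(s,\mu,H)$, with minimizer $\beta^*$ and minimum value zero.
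\end{lem}

\begin{proof}
The objective is $F=\frac14(\alpha L_S+\xi^2/4+32\mu\rho W)$. Write $\beta^*=(1-\rho,b^*)$. We have $\bar z^\top b^*=\|b^*\|_1=\rho$, and deleting $k$ entries of $S$ from $b^*$ leaves mass $(1-\eta)\rho$. Thus $P_S(b^*)=0$ and $F(\beta^*)=0$.

Let $\beta\in\Bc$ and $\Delta=\beta-\beta^*$. Since $\|\beta^*\|_1=1$, we have $\|\Delta_{S_0^c}\|_1\le1-\|\beta_{S_0}\|_1\le\|\Delta_{S_0}\|_1$. Jensen's inequality gives
\[
W(\beta)\ge h_{2\rho}(\|\Delta_{S_0}\|_1)\ge h_{2\rho}(\|\Delta\|_1/2).
\]
If $\|\Delta\|_1\le4\rho$, this equals $\|\Delta\|_1^2/(16\rho)$, so $F(\beta)\ge\frac\mu2\|\Delta\|_1^2$. In general $\|b\|_1\le\rho-\xi$, so $\|\Delta\|_1\le2|\xi|+2\rho$. If $\|\Delta\|_1>4\rho$, it follows that $|\xi|\ge\|\Delta\|_1/4$ and $F(\beta)\ge\|\Delta\|_1^2/256\ge\frac\mu2\|\Delta\|_1^2$.

The gradient of $F$ is Lipschitz in the $\ell_2$-norm with constant $\frac14(\alpha/\tau+\frac12+16\mu s)$. Since $n\le\sqrt m$ and $m\le d_H/320$, we have $\alpha/\tau\le32m^{3/2}/(rN\epsilon)\le H$. By Assumption \ref{as:problem} the constant is at most $H$, which implies \eqref{eq:class}.
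\end{proof}

\begin{lem}\label{lem:twopoint}
Every $(\epsilon,\delta)$-DP mechanism has worst-case risk at least $cr/(N\epsilon)$ on $\Fc(s,\mu,H)$.
\end{lem}

\begin{proof}
Use the construction with $n=0$, sparsity $2$, $S=\{1\}$, and $\mu'=\max\{\mu,1/(128N\epsilon)\}$ in place of $\mu$. This leaves $r$ unchanged, and $H\ge1\ge16\mu'$. The two signs $\beta_1^*=\pm\rho$ give two data sets in $\Fc(2,\mu',H)\subseteq\Fc(s,\mu,H)$ that differ in one block. By block privacy, on one of them $\widehat\beta_1\beta_1^*\le0$ with probability at least $1/5$. The risk there is at least $\mu'\rho^2/10\ge cr/(N\epsilon)$.
\end{proof}

For the next two lemmas, let $n\ge1$ and let $\Mc$ be $(\epsilon,\delta)$-DP.

\begin{lem}\label{lem:planted}
Suppose that $\Mc$ has risk at most $\alpha\eta\rho/800$ on $\Fc(s,\mu,H)$. Then, for every $Z$ and every $S\subseteq A$,
\[
\Pb[L_S(\Mc(\D_S))\le\eta\rho/4]\ge9/10 .
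\]
\end{lem}

\begin{proof}
By Lemma \ref{lem:class}, the excess loss on $\D_S^+$ is at least $\alpha L_S/4$. Markov's inequality gives $\Pb[L_S(\Mc(\D_S^+))>\eta\rho/4]\le1/50$. The data set $\D_S$ differs in one block, so the probability there is at most $e/50+\delta'<1/10$.
\end{proof}

\begin{lem}\label{lem:null}
Over the randomness of $Z$ and $\Mc$, we have $\Pb[L_0(\Mc(\D_0))\le\eta\rho/4]\le1/5$.
\end{lem}

\begin{proof}
Let $(\beta_0,b)$ be the output. Let $b'$ be obtained by clipping the entries of $b$ to $[-2\tau,2\tau]$, and put $v=b'/\max\{2\rho,\|b\|_1\}$. Then $\|v\|_1\le1$ and $\|v\|_2^2\le\|v\|_\infty\le2/m$. Also, $v$ is $(1,\delta')$-DP as a function of the rows of $Z$.

For real $x$ and $y$, we have $(|y|-\tau)_++(x-y)^2/(2\tau)\ge(|x|-2\tau)_+$. Hence $\widetilde P_0(b)\ge\|b-b'\|_1-(1-\eta)\rho$. Together with $1-\beta_0=\rho-\xi$ and $h_\tau(\xi)\ge|\xi|-\tau/2$, this gives
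\[
L_0(\beta)\ge\eta\rho-\tau/2-\bar z^\top b' .
\]
Suppose that $L_0(\beta)\le\eta\rho/4$. Then $\bar z^\top b'\ge\eta\rho/2$ by \eqref{eq:cases}. Moreover $h_\tau(\xi)\le\eta\rho/4$, so $|\xi|\le\rho$ and $\|b\|_1\le2\rho$. It follows that $\bar z^\top v\ge\eta/4$.

We bound the probability of this event by fingerprinting. The posterior mean of $\theta$ is $n\bar z/(n+2a)$, and $v$ is independent of $\theta$ given $Z$. Thus
\[
\Eb[(\bar z-\theta)^\top v\mid Z,v]=\frac{2a}{n+2a}\,\bar z^\top v,
\qquad\text{and so}\qquad
\Eb|\bar z^\top v|\le\frac1a\sum_{l=1}^n\Eb|(z_l-\theta)^\top v| .
\]
Let $v^{(l)}$ be computed after replacing $z_l$ by an independent copy given $\theta$. Then $\Eb[((z_l-\theta)^\top v^{(l)})^2]\le\Eb\|v^{(l)}\|_2^2\le2/m$. Since $|(z_l-\theta)^\top v|\le2$, privacy gives
\[
\Eb|(z_l-\theta)^\top v|\le e\sqrt{2/m}+2\delta'\le4/\sqrt m+2\delta' .
\]
By Markov's inequality and $nB\le N$,
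\[
\Pb[\bar z^\top v\ge\eta/4]\le\frac{16n}{a\eta\sqrt m}+\frac{8eN\delta}{a\eta}\le\frac1{10}+\frac1{10}.\qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:tradeoff}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The bound on $\Rc_\infty$ is Lemma \ref{lem:twopoint}. For the first bound, use Appendix \ref{app:hard} with the given $k$ and $d$, and with $a=1/(20\ell_N)$. It suffices to prove $\Rc_Q\ge c\,\mathcal E$. By \eqref{eq:cases} and Lemma \ref{lem:twopoint}, we may assume $n\ge1$. Suppose that $\Mc$ makes at most $Q$ queries and has risk at most $\alpha\eta\rho/800$.

By \eqref{eq:unanimous} and Markov's inequality, $|A|\ge(p-1)/2$ with probability at least $9/10$. Fix such a $Z$. Draw $S$ uniformly from the $(s-1)$-subsets of $A$, independently of the coins of $\Mc$. A fixed point exposes $S$ with probability at most
\[
\binom{s-1}{s-k}\Big(\frac m{|A|}\Big)^{s-k}\le\Big(\frac{16m}p\Big)^{s-k}\le\frac1{20Q}.
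\]
Here we used $2^{s-1}\le4^{s-k}$, $|A|\ge p/4$ and $m\le pQ^{-1/(s-k)}/320$.

Run $\Mc$ on $\D_0$. Its query points and its output are at most $Q+1$ points that do not depend on $S$. With probability at least $9/10$, none of them exposes $S$. In that case Lemma \ref{lem:hide} shows, by induction over the queries, that the run on $\D_S$ with the same coins is identical, and that $L_0=L_S$ at the output. Lemma \ref{lem:planted} now gives
\[
\Pb[L_0(\Mc(\D_0))\le\eta\rho/4]\ge\tfrac9{10}\big(\tfrac9{10}-\tfrac1{10}\big)>\tfrac15 .
\]
This contradicts Lemma \ref{lem:null}. Hence $\Rc_Q\ge\alpha\eta\rho/800\ge c\,\mathcal E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tradeoff}]
If $Q\le p^s$, then $Q^{-1/(s-1)}\ge p^{-1/(s-1)}Q^{-1/s}\ge e^{-2}Q^{-1/s}$. Theorem \ref{thm:lower} with $k=1$ gives the lower bound. If $Q>p^s$, then $d_Q=1$ and Lemma \ref{lem:twopoint} gives it.

For the upper bound, let $C_0$ be the exponent in the query bounds of Theorem \ref{thm:upper}. Put $Q'=Q/(Np)^{C_0}$ and $G=\min\{p,\max\{s,\lfloor s(Q')^{1/s}/e\rfloor\}\}$. Then $\binom Gs\le Q'$. Since $s\ge\log(Np)$, we also have $sp/G\le s+Cd_Q$. The search version therefore has risk at most $Cs^2\Lambda^6r\min\{1,\sqrt{d_Q}/(N\epsilon)\}$. When $d_H<\min\{d_Q,(N\epsilon)^2\}$, use the smooth version instead.
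\end{proof}

\section{Proofs of Theorem \ref{thm:np} and Corollary \ref{cor}}

We take $S$ to be an encoding of a satisfying assignment. The encoding is chosen so that any point which exposes $S$ also reveals the assignment.

Let $q$ be a power of two, and let $\nu,t,w$ be positive integers with $\nu tw\le q/2$. Fix an irreducible polynomial $E\in\Fb_q[Y]$ of degree $\nu$. For $x\in\{0,1\}^\nu$, put $\pi_x=\sum_ix_iY^{i-1}$ and $\pi_{x,j}=\pi_x^{w^j}\bmod E$. Define
\[
S(x)=\{(y,\pi_{x,0}(y),\dots,\pi_{x,t-1}(y)):y\in\Fb_q\}\subseteq\Fb_q^{t+1}.
\]
This set has $q$ elements. The following lemma is the list recovery property of \cite{PV05,GUV09}. We include its short proof.

\begin{lem}\label{lem:code}
Given $J\subseteq\Fb_q^{t+1}$ with $|J|<w^t$, one can list all $x$ with $|S(x)\cap J|>q/2$ in time $q^{O(t)}$.
\end{lem}

\begin{proof}
By linear algebra, find a non-zero polynomial $\Psi$ in $t$ variables, of degree less than $w$ in each, that vanishes on the last $t$ coordinates of every point of $J$. The polynomial $\Psi(\pi_{x,0}(Y),\dots,\pi_{x,t-1}(Y))$ has degree less than $\nu tw\le q/2$. If $|S(x)\cap J|>q/2$, it is therefore zero. Reducing modulo $E$ shows that $\pi_x$ is a root, in the field $\Fb_q[Y]/(E)$, of $\Psi(X,X^w,\dots,X^{w^{t-1}})$. This polynomial has degree less than $w^t$. It is non-zero because distinct monomials of $\Psi$ give distinct powers of $X$. In characteristic two, its roots can be found in deterministic polynomial time \cite{Ber70}. Check each root.
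\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:np}]
Suppose that a polynomial-time private mechanism $\Mc$ has risk below the stated bound for all large $p$. We give an algorithm for 3-SAT on $\nu$ variables.

By the theorem of Valiant and Vazirani \cite{VV86}, adding random parity constraints on the same variables turns a satisfiable formula into one with exactly one solution with probability $\Omega(1/\nu)$. It keeps unsatisfiable formulas unsatisfiable. By repetition, it suffices to distinguish formulas $\varphi$ with one solution from those with none.

\emph{Parameters.} Let $q$ be the least power of two that is at least $\nu^K$. Put $t=K$ in case (a) and $t=\lceil\sqrt\nu\rceil$ in case (b). Let $w=\lfloor q/(2\nu t)\rfloor$ and $p=q^{t+1}+1$, and index the coordinates of $b$ by $\Fb_q^{t+1}$. For large $\nu$, we have $t\ge K$ and $w\ge q/\nu^2\ge q^{1-2/K}$. Hence
\[
w^t\ge(p-1)^{1-3/K}>p^{1-\kappa}.
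\]
Also $q+1\le s$. In case (a) this follows from $q\le p^{1/(K+1)}$, and in case (b) from $q\le2\nu^K$ and $\log p\ge\sqrt\nu$.

Use Appendix \ref{app:hard} with sparsity $q+1$ in place of $s$, and with
\[
k=q/2,\qquad \eta=1/2,\qquad a=\frac1{20s\ell_N},\qquad d=\min\{p^{1-\kappa},d_H\}.
\]
Then $m<w^t$. The bound in the theorem is at most $40c\,\mathcal E$. If $c$ is small enough, \eqref{eq:cases} and Lemma \ref{lem:twopoint} imply that $n\ge1$ and that the risk of $\Mc$ is at most $\alpha\eta\rho/800$.

\emph{A program for the penalty.} The functions $P_0$ and $P_S$ have linear programming descriptions of polynomial size. For $P_S$, use the fact that the sum of the $k'$ largest of some numbers $v_j$ is $\min_\lambda\{k'\lambda+\sum_j(v_j-\lambda)_+\}$. Their envelopes, the gradients of the envelopes and $u(b)$ are therefore given by convex quadratic programs. These can be solved exactly in polynomial time \cite{KTK80}. Consider the following program, which contains $\varphi$ and receives a point $b$.
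\begin{enumerate}
\item Compute $J(b)$ and apply Lemma \ref{lem:code} to it.
\item If a listed assignment $x$ satisfies $\varphi$, return the value and gradient of $\widetilde P_{S(x)}$ at $b$.
\item Otherwise, return the value and gradient of $\widetilde P_0$ at $b$.
\end{enumerate}
The program runs in polynomial time, and it can be written down without solving $\varphi$. If $\varphi$ has no solution, it computes $\widetilde P_0$. If $\varphi$ has the unique solution $x^*$, it computes $\widetilde P_{S(x^*)}$ at every $b$. Indeed, if $b$ exposes $S(x^*)$, then $|S(x^*)\cap J(b)|>q/2$ and step 1 finds $x^*$. If it does not, the two possible answers agree by Lemma \ref{lem:hide}. In both cases the program computes a convex function.

\emph{The reduction.} Sample $Z$ column by column from the P\'olya urn of the beta prior. The urn probabilities are rational, so this takes polynomial time with total variation error at most $0.01$. Form the records of Appendix \ref{app:hard} with the program above as the penalty, and with $g_i=0$ in block $n+1$. Run $\Mc$, stopping it at its time bound. Accept if the output satisfies $L\le\eta\rho/4$, where $L$ is evaluated with the program.

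If $\varphi$ has no solution, the data set is $\D_0$, and Lemma \ref{lem:null} bounds the acceptance probability by $0.21$. If it has a unique solution $x^*$, the data set is $\D_S$ with $S=S(x^*)$. By \eqref{eq:unanimous}, we have $S\subseteq A$ with probability at least $1-qa\ell_N\ge0.95$. Lemma \ref{lem:planted} then shows that the acceptance probability exceeds $0.8$. The data set $\D_S^+$ is also a valid input, but it appears only in the analysis and the reduction never constructs it.

The total time is $p^{O(1)}$. This is $\nu^{O(1)}$ in case (a) and $2^{O(\sqrt\nu\log\nu)}$ in case (b), contradicting the respective hypothesis.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For (i), one pass of stochastic mirror descent has expected error $C\sqrt{\log p/N}$.

For (ii), take a net of small constant $\ell_1$-radius in the $s$-sparse vectors of $\Bc$. It has at most $(Cp)^s$ points, and $|f_i(\beta)-f_i(0)|\le1$ on it. Hoeffding's inequality and the exponential mechanism give the claim.

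For (iii), we use \cite[Lemma 4.14]{BNSV15}. It states that, for $\epsilon\le1$ and $N'\ge2N$, running an $(\epsilon,\delta)$-DP algorithm on $N$ draws with replacement from $N'$ records is $(6\epsilon N/N',\,4e^{6\epsilon N/N'}N\delta/N')$-DP. Take $N'=12N$. The population loss of the draws is the empirical loss of the $N'$ records. A learner thus gives an $(\epsilon,\delta)$-DP mechanism on $\Fc(s,0,\infty)$ with the same risk, the same number of queries and polynomially related time. For $N=\lfloor p^{1/2-\kappa}\rfloor$ and large $p$, Assumption \ref{as:privacy} holds for $N'$. Theorem \ref{thm:lower} with $k=\lfloor s/2\rfloor$, and Theorem \ref{thm:np}(b), bound this risk below by an absolute constant.
\end{proof}

\end{document}
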